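\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\mA}{\mathbf{A}}

\title{Privacy in Index Coding: Short Proofs of the Bounds for Binary Full-Space Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karmoose, Song, Cardone and Fragouli showed in~\cite{improved} that, for $1\le k<\lceil T/2\rceil$, a binary linear index code of rank $T$ can be replaced by one with at most $k2^{\lceil T/k\rceil}$ transmissions, of which each client uses at most $k$. They also showed that this order is necessary when all $2^T-1$ non-zero vectors of the row space must be reconstructed. This note gives short, self-contained proofs of both statements for all $1\le k\le T$. First, the upper bound is obtained by regrouping the terms of a sum, which also removes a small gap in the original proof. Then, a single chain of inequalities shows that, in the same worst case, the scheme is within a factor $2/\ln 2<2.89$ of the optimum. Both arguments use classical ideas. What is simplified is the derivation, and no new construction principle is claimed.
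\end{abstract}

\section{Introduction}
\label{sec::introduction}
A server can save broadcast transmissions by coding across messages that its clients partly know, and index coding~\cite{baryossef} is the basic model for this saving. The price is that the coding matrix tells each client something about what the others have and want~\cite{private}. The $k$-limited-access schemes of~\cite{preserving} reduce this leakage: the server sends additional transmissions, chosen so that no client has to see more than $k$ rows of the new matrix.

The cost of such a scheme is a question about spanning sets. If the original code has rank $T$, then each client needs one vector from a binary space of dimension $T$. We look for a small subset of this space from which each needed vector can be built with at most $k$ terms. Let $T_k$ be the least size of such a subset. The main theorem of~\cite{improved} treats the worst case, in which every non-zero vector is needed, and states that $T_k\le k2^{\lceil T/k\rceil}$ for $1\le k<\lceil T/2\rceil$. An accompanying lemma shows that this order cannot be improved.

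We revisit these two results, and offer the following for all $1\le k\le T$:
\begin{enumerate}
\item We prove the upper bound in three sentences, with no block matrix and no exceptional last block. The proof also covers parameters, such as $T=11$ and $k=5$, for which the matrix of~\cite{improved} is undefined as written.
\item We prove order-optimality in the worst case directly, in place of the lower bound imported from~\cite{preserving} and the estimates needed to apply it. The guaranteed ratio to the optimum drops from about $11.3$ to less than $2.89$.
\end{enumerate}
The first simplification has a limit. Our scheme, like the one in~\cite{improved}, is a direct sum of Hamming codes in another language. Our proof is a minimal form of that classical argument, and we have not found one that rests on a different and simpler idea.

Section~\ref{sec::setup} gives the model and recalls what is known. Section~\ref{sec::scheme} states the results, compares the proofs and presents the scheme. Section~\ref{sec::related} traces the origin of the ideas, and Appendix~1 proves order-optimality.

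\section{Problem Formulation and Previous Results}
\label{sec::setup}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, and $|\mathcal{J}|$ for the size of a set $\mathcal{J}$. Vectors and matrices are in boldface and have entries in $\mathbb{F}_2$. An empty sum of vectors is zero, and $\ln$ is the natural logarithm.

\smallskip
\noindent\textbf{Index Coding.}
A server stores $m$ messages as the rows of a matrix $\mathbf{B}$. Each of $n$ clients knows some of the messages and asks for another. A linear index code is a matrix $\mA\in\mathbb{F}_2^{T\times m}$ of rank $T$, with rows $\va_1,\dots,\va_T$, and the server broadcasts $\mA\mathbf{B}$. Client $i$ decodes by forming $\vg_i\mathbf{B}$, for a given non-zero vector $\vg_i$ in the row space of $\mA$, and cancelling the messages it knows. Clients with the same vector can be merged, so we take the $\vg_i$ to be distinct. Hence $n\le 2^T-1$.

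\smallskip
\noindent\textbf{Problem Formulation.}
As in~\cite{improved}, the vectors $\vg_i$ are fixed. A \emph{$k$-limited-access scheme} is a matrix $\mA_k=\mathbf{P}\mA$ such that every $\vg_i$ is a sum of at most $k$ rows of $\mA_k$. The form $\mathbf{P}\mA$ says only that each row of $\mA_k$ is a sum of rows of $\mA$. Each row costs one transmission, and $T_k$ denotes the least possible number of rows. The case $n=2^T-1$ is called \emph{full-space covering}.

For full-space covering and $1\le k<\lceil T/2\rceil$, the bounds of \cite{preserving} and \cite[Theorem III.1]{improved} are, respectively, the two sides of
\begin{equation}
\label{eq::known}
\frac{1}{e}\,2^{\frac{T-1}{k}}k^{\frac{k-1}{k}}\le T_k\le k2^{\lceil T/k\rceil}.
\end{equation}
They are combined in \cite[Lemma III.2]{improved} to give $T_k=\Theta(k2^{T/k})$. See also the extended version~\cite{journal}. Our proofs use none of these results.

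\section{Simplified Scheme for Full-Space Covering}
\label{sec::scheme}
The following statement contains the main theorem of~\cite{improved}.

\begin{theorem}
\label{thm::main}
For $1\le k\le T$ and any $n\le 2^T-1$,
\begin{equation}
\label{eq::main}
T_k\le k\left(2^{\lceil T/k\rceil}-1\right).
\end{equation}
\end{theorem}

The next lemma, proved in Appendix~1, measures the scheme behind this theorem against the best possible one.

\begin{lemma}
\label{lem::optimal}
Let $n=2^T-1$ and $1\le k\le T$. Write $T=sk+r$ with integers $s\ge1$ and $0\le r<k$, and let $M=(k+r)2^s$. The scheme of Theorem~\ref{thm::main} has $M-k$ rows, and
\begin{equation}
\label{eq::optimal}
\frac{\ln 2}{2}\,M\le T_k\le M-k.
\end{equation}
In particular, $T_k=\Theta(k2^{T/k})$, with constants that depend on neither $T$ nor $k$.
\end{lemma}

Our proofs depart from those in~\cite{improved} in two places.

1) \emph{The scheme.} In~\cite{improved}, a block-diagonal matrix is assembled from $k-1$ blocks of width $\lceil T/k\rceil$ and a separately treated block of width
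\[
T_{\mathrm{rem}}=T-(k-1)\lceil T/k\rceil .
\]
For $T=2k+1$, which is in the stated range, this width equals $4-k$ and is negative once $k\ge5$. The gap is minor, since the blocks can be truncated. We work with the rows of $\mA$ directly and group them by their indices modulo $k$. All groups are then handled alike, and there is nothing to repair.

2) \emph{Order-optimality.} The argument of \cite{preserving,improved} bounds a sum of binomial coefficients by $k$ times its last term, estimates that term, and takes a $k$-th root. It then maximizes $(2k)^{1/k}$ to control the loss. The resulting ratio between the upper and lower bounds is $2e^{1+2/e}\approx 11.3$. We replace these four steps by one weighted count, whose only analytic input is $1+x\le e^x$. The weight is chosen so that the quantity $M$, which gives the size of the scheme, comes out of the count itself.

\medskip
\noindent\textbf{Example:}
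Take $T=11$ and $k=5$, so that $T_{\mathrm{rem}}=-1$. The residue classes of the row indices are
\[
\{1,6,11\},\quad\{2,7\},\quad\{3,8\},\quad\{4,9\},\quad\{5,10\}.
\]
The server uses all non-empty sums within each class, which takes $7+4\cdot3=19$ transmissions. A client that needs $\vg=\va_1+\va_2+\va_5+\va_7+\va_9+\va_{11}$ uses four of them:
\[
\vg=(\va_1+\va_{11})+(\va_2+\va_7)+(\va_9)+(\va_5).
\]

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm::main}:}
Let the rows of $\mA_k$ be the sums $\sum_{j\in\mathcal{J}}\va_j$, where $\mathcal{J}$ runs over the non-empty subsets of $[T]$ that lie in a single residue class modulo $k$. Each of the $k$ classes has at most $\lceil T/k\rceil$ members in $[T]$, so it contributes at most $2^{\lceil T/k\rceil}-1$ rows. Every $\vg_i$ is a sum of distinct rows $\va_j$, and collecting its terms by the residue of $j$ writes it as a sum of at most $k$ rows of $\mA_k$. \hfill$\blacksquare$

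\section{Related Work}
\label{sec::related}
Full-space covering is the basic problem of linear \emph{covering codes}~\cite{graham,cohen}: a matrix $\mathbf{P}$ solves it exactly when its transpose is a parity-check matrix of a binary code with redundancy $T$ and covering radius at most $k$. In that language, the upper bound in~\eqref{eq::known} holds because Hamming codes have covering radius one and covering radii add under direct sums (see, e.g., \cite[Section 2.2]{davydov21}). This is the simplest earlier proof that we know. Ours is the same argument without the passage through codes. Longer constructions give better constants. For example, \cite{davydov26} gives $T_2\le 51\cdot2^{T/2-5}-1$ for even $T\ge28$, against $64\cdot2^{T/2-5}-2$ in~\eqref{eq::main}. Covering codes have also been used to trade storage for access in linear computation~\cite{ramkumar}.

Tabulating all sums within small groups is also a standard form of \emph{precomputation}, used in the Four Russians method~\cite{arlazarov}. Grouping by residue rather than by interval is the arrangement of the comb method of Lim and Lee~\cite{limlee} for exponentiation.

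The count in Appendix~1 is the \emph{sphere-covering bound}~\cite{cohen} combined with the exponential weighting of Chernoff~\cite{chernoff}. With $N$ rows, the customary weight is $x=k/N$, which gives the textbook estimate $\sum_{i\le k}\binom{N}{i}\le(eN/k)^k$ for $N\ge k$. That route also leads to the ratio $2/\ln2$, after maximizing $(1+\theta)2^{-\theta}$ over $\theta=r/k$. Choosing $x=2^{1-s}$ makes this last step unnecessary.

\section*{Appendix 1}
We prove the two sides of~\eqref{eq::optimal} in turn.

\smallskip
\noindent\underline{Upper bound:}
Of the residue classes in $[T]$, exactly $r$ have $s+1$ members and the other $k-r$ have $s$ members. The number of rows in the scheme is therefore
\[
r(2^{s+1}-1)+(k-r)(2^s-1)=M-k .
\]

\noindent\underline{Lower bound:}
Consider any scheme with $N$ rows. For each of the $2^T$ vectors in the row space of $\mA$, choose a set $\mathcal{J}\subseteq[N]$ of at most $k$ rows that add up to it, taking the empty set for the zero vector. The chosen sets are distinct, because their sums are. Let $x=2^{1-s}$. Since $x\le1$, each chosen set satisfies $x^{|\mathcal{J}|}\ge x^k$, and so
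\begin{equation}
\label{eq::count}
2^Tx^k\le\sum_{\mathcal{J}\subseteq[N]}x^{|\mathcal{J}|}=(1+x)^N\le e^{xN}.
\end{equation}
The left side equals $2^{k+r}$. Taking logarithms gives
\[
N\ge (k+r)2^{s-1}\ln2=\frac{\ln2}{2}\,M .
\]
Finally, $k\le k+r<2k$ and $T/k-1<s\le T/k$, so $M$ is within a factor of $2$ of $k2^{T/k}$. This proves Lemma~\ref{lem::optimal}. \hfill$\blacksquare$

\smallskip
The explicit lower bound in~\eqref{eq::known} is also contained in~\eqref{eq::count}, which holds for every $0<x\le1$. The $N$ rows span a space of dimension $T$, so $N\ge T\ge k$ and we may take $x=k/N$. This gives $N\ge(k/e)2^{T/k}$, which is $(2k)^{1/k}$ times the left side of~\eqref{eq::known}.

\end{document}
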